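# Projected Feedback and the Statistical Dimension in the Adaptive Simultaneous Perturbation Algorithm

Claude

*Autonomous unpublished manuscript*

***Abstract*—The adaptive simultaneous perturbation algorithm keeps two Jacobian (or Hessian) estimates: a running average and its image under a mapping meant to repair singularity. Either may be fed back to cancel perturbation error, and the existing rate theory assumes that their difference is negligible. This paper asks what happens when the mapping projects onto a convex set known to contain the true matrix. We consider Bernoulli perturbations in $p$ variables, with either a quadratic loss or affine equations whose Jacobian is constrained row by row. Let $d$ be the statistical dimension of the tangent cone, and suppose that $d\gg p\log^4p$ in the first case and $d\gg\log^4p$ in the second. With noise-free measurements and constant weight $\alpha/d$, the worst-case ratio of the mean-squared error after $n$ iterations to the initial squared error has exponential rate $\exp[-(2\alpha-\alpha^2+o(1))n/d]$. Thus $d$ replaces the number of unknown entries, the best constant weight is asymptotically $1/d$, and the stability threshold is asymptotically $2/d$. The gain can disappear if the projection overwrites the average. We also give upper bounds for nonconvex sets and for independent subexponential noise, and a local superlinear rate for smooth noise-free equations.**

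***Index Terms*—Adaptive estimation, Jacobian matrix, martingale inequality, simultaneous perturbation stochastic approximation (SPSA), statistical dimension.**

## I. Introduction

Adaptive SPSA (Spall [18]) is a Newton-like search that estimates a $p\times p$ Jacobian matrix $H^*$ from three or four measurements per iteration. Spall [19] added a feedback term, in which the previous estimate is used to predict and subtract the error caused by perturbing all coordinates at once. Two previous estimates are available for this purpose. One is the running average $\overline H_k$. The other is $f(\overline H_k)$, where $f$ is a mapping introduced to secure invertibility. Both are allowed in [19], whose noise-free rate theorems assume that the two differ by a negligible amount.

This paper asks whether $f$ can make the feedback faster. Suppose that $H^*$ is known to lie in a closed convex set $K$, and let $f$ be the projection onto $K$. We show that the rate is then governed by the statistical dimension $d$ of the tangent cone of $K$ at $H^*$. For a quadratic loss, or for one row of an affine system, a noise-free iteration with Bernoulli perturbations and weight $w$ contributes the factor

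$$(1-w)^2+(1+o(1))\,d\,w^2 \tag{1.1}$$

to the worst-case mean-squared error. This holds for weights of order $1/d$, provided that $d\gg p\log^4p$ for loss measurements and $d\gg\log^4p$ for a row.

For example, suppose that the Hessian of a quadratic loss is a known multiple of the identity plus a positive semidefinite matrix of rank $r$. Then the cost of each further constant-factor reduction in error falls from order $p^2$ iterations to $O(rp+p\log^4p)$. The recursion and its four measurements per iteration are unchanged.

Several lines of earlier work bear on this result. When $f$ is the identity, the recursion is of randomized Kaczmarz type (Strohmer and Vershynin [20]). Related updates contract the squared error by about $1-2/p^2$ for Hessians (Leventhal and Lewis [11]) and by $1-1/p$ for Jacobians (Ye *et al.* [21]). When $f$ is a projection, the recursion has the form of the normal-map stochastic gradient method, whose convergence is studied by Milzarek and Qiu [12]. The statistical dimension is known to determine the number of Gaussian measurements needed for batch recovery (Chandrasekaran *et al.* [4]; Amelunxen *et al.* [1]). It also determines the small-noise risk of a projection (Oymak and Hassibi [13]) and controls batch projected gradient descent (Oymak *et al.* [14]). Batch recovery keeps and revisits all measurements, whereas the recursion here uses each one once.

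The closest recursive results concern particular structures. Juditsky *et al.* [9] obtain geometric convergence for sparse and low-rank regression by multistage mirror descent. Their exponents depend on the sparsity or rank, with additional constant and logarithmic factors. Rossi *et al.* [17] use a mean-field approximation to predict the rate $e^{-n/s}$ for online Bayesian recovery of a vector with about $s$ nonzero entries. That calculation, like (1.1), resembles the state evolution of Donoho *et al.* [5]. To our knowledge, matching upper and lower rates for a general convex set have not previously been obtained for a recursion of this kind.

Section II describes the algorithm, and Section III proves the martingale inequality on which the analysis rests. Section IV treats noisy measurements, and Section V proves (1.1). Section VI shows that projecting the average itself can forfeit the gain. Section VII improves the local superlinear exponent of [21] for structured Jacobians, and Section VIII gives examples. The Appendix states the published results used in the proofs.

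## II. Adaptive SPSA With a Projection in the Feedback Term

Throughout, $p\ge2$ and $\ell=1+\log p$. The norm $\|\cdot\|$ is Euclidean (Frobenius for matrices), $\|\cdot\|_{\rm op}$ is the spectral norm, and $\|Y\|_t=(E\|Y\|^t)^{1/t}$.

### A. The Recursions

Starting from a deterministic $\overline H_0$, with $F_k=f(\overline H_k)$, the algorithm of [19] for solving $g(\theta)=0$ is

$$\hat\theta_{k+1}=\hat\theta_k-a_kF_k^{-1}G_k(\hat\theta_k),\tag{2.1a}$$

$$\overline H_k=(1-w_k)\overline H_{k-1}+w_k[\hat H_k-\Psi_k(F_{k-1})],\qquad k\ge1.\tag{2.1b}$$

Here $G_k$ estimates $g$, $\hat H_k$ is the per-iteration Jacobian estimate, and $\Psi_k$ is the feedback term. The weights $w_k\in[0,1)$ are deterministic. Except in Section VII, we work in one of the following two settings, in which (2.1b) does not depend on (2.1a).

*2SPSA setting.* The function $g$ is the gradient of a quadratic loss with Hessian $H^*$. Four loss measurements, with perturbation vectors $\Delta_k,\tilde\Delta_k$ and sizes $c_k,\tilde c_k$, give

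$$\hat H_k=(\tilde\Delta_k^TH^*\Delta_k+\zeta_k)\,{\rm sym}(\tilde\Delta_k\Delta_k^T),\qquad 
\Psi_k(F)=(\tilde\Delta_k^TF\Delta_k)\,{\rm sym}(\tilde\Delta_k\Delta_k^T)-F.$$

These are (2.2) and (3.8) of [19] for $\pm1$ perturbations. The operator sym takes the symmetric part, and $\zeta_k$ is a signed sum of four measurement noises divided by $2c_k\tilde c_k$. The set $K$ consists of symmetric matrices. If we put $f(Y)=f({\rm sym}\,Y)$, then omitting sym from the recursion leaves every $F_k$ unchanged. We omit it, and set $q=p$, $u_k=\tilde\Delta_k$, and $v_k=\Delta_k$.

*Root-finding setting.* The function $g$ is affine and is measured at $\hat\theta_k\pm c_k\Delta_k$. Then $\hat H_k=(H^*\Delta_k+\text{noise})\Delta_k^T$ and $\Psi_k(F)=F\Delta_k\Delta_k^T-F$. We suppose that $f$ acts on each row separately, so that each row obeys its own recursion. The symbols $H^*,\overline H_k,F_k,K,\zeta_k$ then refer to one row. We set $q=1$, $u_k=1$, and $v_k=\Delta_k$.

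In both settings the matrices are $q\times p$, and

$$\hat H_k-\Psi_k(F)=F+[u_k^T(H^*-F)v_k+\zeta_k]\,u_kv_k^T.\tag{2.2}$$

The following conditions are assumed throughout.

**C.1:** The components of the perturbation vectors are mutually independent symmetric $\pm1$ variables.

**C.2:** The $\zeta_k$ are independent of one another and of the perturbations. They have mean zero and variances $\sigma_k^2\ge0$. For some $\rho$, $\|\zeta_k\|_t\le\rho t\sigma_k$ for all $k$ and all $t\ge2$.

**C.3:** The set $K$ is closed and contains $H^*$. The mapping $f$ is Borel, and $f(Y)$ is a nearest point of $K$ to $Y$.

### B. The Statistical Dimension

Let $T$ be the closure of $\{s(Y-H^*):s\ge0,\ Y\in K\}$. Let $Z$ be a $q\times p$ matrix of independent standard normal variables, and define

$$\psi(\Lambda)=\max\{\langle\Lambda,Y\rangle:Y\in T,\ \|Y\|\le1\},\qquad d=E\psi(Z)^2.$$

The function $\psi$ is nonnegative, positively homogeneous, subadditive, and 1-Lipschitz. For convex $K$, the cone $T$ is the tangent cone, $\psi(\Lambda)$ is the length of the projection of $\Lambda$ onto $T$, and $d$ is the statistical dimension of [1].

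Put $\chi=1$ if $K$ is convex and $\chi=4$ otherwise. Then

$$\|f(H^*+\Lambda)-H^*\|^2\le\chi\,\psi(\Lambda)^2.\tag{2.3}$$

To see this, let $Y=f(H^*+\Lambda)-H^*\in T$. The nearest-point property gives $\|Y\|^2\le2\langle\Lambda,Y\rangle$, and convexity improves this to $\|Y\|^2\le\langle\Lambda,Y\rangle$. In either case $\langle\Lambda,Y\rangle\le\psi(\Lambda)\|Y\|$.

## III. Error in the Jacobian Estimate

If the error in $\overline H_k$ were Gaussian white noise, a convex projection would retain about $d$ times its per-entry variance, and (1.1) would follow. The actual error is a sum of rank-one sign matrices, whose coefficients depend on those signs and on the past. This section shows that $\psi$ nevertheless responds to it as to white noise. Here $C$ denotes constants depending at most on $\rho$.

### A. A Martingale Inequality

Let $(\mathcal F_k)$ be a filtration such that $(u_k,v_k,\zeta_k)$ is $\mathcal F_k$-measurable and independent of $\mathcal F_{k-1}$. For $\mathcal F_{k-1}$-measurable matrices $X_k$ and scalars $s_k$, define

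$$\xi_k=(u_k^TX_kv_k+s_k\zeta_k)u_kv_k^T-X_k,\qquad M_n=\sum_{k=1}^n\xi_k,\tag{3.1}$$

$$x_k^2=\|X_k\|^2+s_k^2\sigma_k^2,\qquad V_n=\sum_{k=1}^nx_k^2,\qquad x^*=\max_{k\le n}x_k.$$

*Theorem 1:* For each $\eta\in(0,1)$ there is a $\Gamma\geq1$, depending only on $\eta$ and $\rho$, with the following property. If $D\ge\max\{d,\Gamma^2q\}$ and $EV_n<\infty$, then

$$\big\|\psi(M_n)-\sqrt{dV_n}\big\|_2\le\sqrt D\left[\eta\sqrt{EV_n}+\Gamma\sqrt q\,\ell^2\|x^*\|_2\right].\tag{3.2}$$

We first treat the case of bounded $V_n$ and then remove the bound.

### B. The Bounded Case

*Lemma 1:* For each $\varepsilon\in(0,1)$ there is a $\kappa\in(0,1)$, depending only on $\varepsilon$ and $\rho$, with the following property. Suppose that $D\ge\max\{d,q/\kappa\}$, $V_n\le1$, and $x^*\le b$, where $b^2=\kappa/(q\ell^4)$. Then, for both signs,

$$|\psi(\pm M_n)-\sqrt d|\le\sqrt{d(1-V_n)}+\sqrt D\,\mathcal E,$$

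where $\mathcal E\ge0$ and $\|\mathcal E\|_4\le\varepsilon$.

*Proof:* Fix a small $h\in(0,1)$. The proof is in three parts. The first uses the Laplace likelihood-ratio bound familiar from differential privacy [6]. The other two use martingale embedding, in the spirit of Eldan *et al.* [7].

*Part (i): Separating the coefficient from the signs.* Condition on $\mathcal F_{k-1}$ and suppress $k$. A step with $x=0$ contributes nothing, so assume $x>0$. Let $\lambda$ be an independent Laplace variable of variance one, and put

$$y=u^TXv+s\zeta+hx\lambda.$$

Auxiliary variables introduced at step $k$ are added to $\mathcal F_k$. We have $Ey^2=(1+h^2)x^2$. By C.2 and A.4, $\|y\|_t\le Ctx$.

List the random signs of $u$ (if any) and then those of $v$ as $z_1,z_2,\ldots$. The form $u^TXv$ is affine in $z_i$, with a slope $\phi_i$ that is an entry of $Xv$ or $X^Tu$. Hence $\sum_iE\phi_i^2\le2x^2$.

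The Laplace log-density is $\sqrt2$-Lipschitz. Given $y$, $\zeta$, and all the other signs, the log-odds of $z_i$ are therefore at most $2\sqrt2|\phi_i|/(hx)$ in magnitude. Its conditional mean is at most $\sqrt2|\phi_i|/(hx)$ in magnitude. Let $\mu_i=E(z_i\mid y,z_1,\ldots,z_{i-1})$. The inequalities of Minkowski and Jensen, with A.4, give

$$\|\mu\|_8^2\le\sum_i\|\mu_i\|_8^2\le\frac{2}{h^2x^2}\sum_i\|\phi_i\|_8^2\le\frac C{h^2}.$$

Take new independent signs $z_i'$, and put $\tilde z_i=z_i-\mu_i+\mu_iz_i'$. Then $|\tilde z_i|\le3$. Given $y$ and $(z_j,z_j')_{j<i}$, the variable $\tilde z_i$ has mean zero and variance one. Form $\tilde u,\tilde v$ from these variables, keeping $\tilde u=1$ if $q=1$. In both settings,

$$\|uv^T-\tilde u\tilde v^T\|\le\sqrt p\,\|u-\tilde u\|+3\sqrt q\,\|v-\tilde v\|\le8\sqrt q\,\|\mu\|.$$

Let $W=y(uv^T-\tilde u\tilde v^T)-X$. Since $E(yuv^T)=X$ and $E(y\tilde u\tilde v^T)=0$, we have $EW=0$. Hölder's inequality gives $\|W\|_4\le C\sqrt q\,x/h$. Moreover,

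$$\xi=y\tilde u\tilde v^T-hx\lambda uv^T+W.$$

Summing over $k$ and applying A.1, we obtain

$$M_n=\sqrt{1+h^2}\,S'-hS''+\sum_kW_k,\qquad\Big\|\sum_kW_k\Big\|_4\le C\sqrt q/h.\tag{3.3}$$

After renaming, each of $S'$ and $S''$ has the form $S=\sum_kr_k\tilde u_k\tilde v_k^T$, where the following hold conditionally on the past:

(a) $Er_k^2=x_k^2$, and $\|r_k\|_t\le Ctx_k$ for $t\ge2$.

(b) $E(\tilde u_k\tilde u_k^T\mid r_k)=I_q$ and $\|\tilde u_k\|^2\le9q$.

(c) Each entry of $\tilde v_k$ is bounded by 3 in magnitude. Given $r_k$, $\tilde u_k$, and the preceding entries, it has mean zero and variance one.

*Part (ii): Embedding $S$ in a continuous martingale.* Only the joint law of $(S,V_n)$ matters, so we may regenerate the sequence as follows. At step $k$, draw $x_k$ and then $(r_k,\tilde u_k)$ from their conditional laws given the earlier terms. Use A.3 to obtain the entries of $\tilde v_k$, one at a time and with their conditional laws, as increments of a scalar Brownian motion over consecutive intervals. Properties (a)–(c) persist by the tower property.

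Let $\tau_{kj}$ be the length of the interval used for entry $j$. Given what precedes it, $\tau_{kj}$ has mean one and $L^t$ norm at most $Ct$. During that interval, move column $j$ of a matrix by $r_k\tilde u_k$ times the Brownian increment. This defines a continuous local martingale with terminal value $S$. Its quadratic variation is the $pq\times pq$ block-diagonal matrix

$$Q=\sum_kQ_k,\qquad Q_k={\rm diag}_{j\le p}\big(r_k^2\tau_{kj}\tilde u_k\tilde u_k^T\big).$$

Write $E_{k-1}$ for conditioning on everything generated up to and including $x_k$. By (a) and (b),

$$E_{k-1}Q_k=x_k^2I,\qquad E_{k-1}Q_k^2\preceq Cqx_k^4I,\qquad E_{k-1}{\rm tr}\,Q_k^t\le p\,(Cqt^3x_k^2)^t.$$

Apply A.2 to the differences $Q_k-x_k^2I$, with $t=8\ell$. Since $\sum x_k^4\le b^2$ and $\sum x_k^{2t}\le b^{2t-2}$,

$$\big(E\|Q-V_nI\|_{\rm op}^t\big)^{1/t}\le Ct(pq)^{1/t}\left[\sqrt q\,b+qt^3b^{2-2/t}\right]\le C\sqrt\kappa.$$

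The last step uses the boundedness of $(pq)^{1/t}$ and $(q\ell^4)^{1/t}$. Choose $\kappa\le h^4$ so small that the right side is at most $h^3/e$. By Markov's inequality, the event $\Omega=\{\|Q-V_nI\|_{\rm op}<h^2\}$ satisfies

$$P(\Omega^c)\le(h/e)^{8\ell}\le(h/p)^8.\tag{3.4}$$

*Part (iii): Completing $S$ to a Gaussian matrix.* Stop the continuous martingale if the largest eigenvalue of its running quadratic variation reaches $1+h^2$. Call the resulting terminal value and quadratic variation $S^\circ$ and $Q^\circ$. They agree with $S$ and $Q$ on $\Omega$. With an independent standard Gaussian matrix $Z'$, viewed as a vector, put

$$U=[(1+h^2)I-Q^\circ]^{1/2}Z'.$$

For fixed $Y$, the variable $\exp\{i\langle Y,S^\circ\rangle+\langle Y,Q^\circ Y\rangle/2\}$ is the terminal value of a bounded martingale, so it has mean one. Integrating first over $Z'$ gives

$$Ee^{i\langle Y,S^\circ+U\rangle}=e^{-(1+h^2)\|Y\|^2/2}.$$

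Thus $S^\circ+U=\sqrt{1+h^2}\,Z$, with $Z$ standard Gaussian. On $\Omega$, subadditivity gives

$$|\psi(S)-\sqrt{1+h^2}\,\psi(Z)|\le\max\{\psi(U),\psi(-U)\}.$$

Given the embedding, $U$ is Gaussian, and on $\Omega$ its covariance is at most $(1-V_n+2h^2)I$. Adding an independent centered Gaussian cannot decrease the mean of a convex function. The conditional means of $\psi(\pm U)$ are therefore at most $\sqrt{d(1-V_n+2h^2)}$ on $\Omega$. By A.4, the deviations from these means have $L^4$ norm at most $C$, as does $\psi(Z)-\sqrt d$.

On $\Omega^c$, use $|\psi(S)-\sqrt d|\le\|S\|+p$. By A.1, $\|S\|_8\le Cp$. Hölder's inequality and (3.4) then bound the $L^4$ contribution of $\Omega^c$ by $Ch$. The argument also applies to $-S$, so

$$\Big\|\Big(|\psi(\pm S)-\sqrt d|-\sqrt{d(1-V_n)}\Big)_+\Big\|_4\le C(h\sqrt d+1).\tag{3.5}$$

In particular, $\|\psi(\pm S)\|_4\le C(\sqrt d+1)$. By (3.3) and subadditivity, (3.5) holds for $M_n$ with right side $C(h\sqrt d+\sqrt q/h)$. This is at most $Ch\sqrt D$, because $q\le h^4D$. Take $h$ to be a sufficiently small multiple of $\varepsilon$. *Q.E.D.*

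### C. Proof of Theorem 1

We cut the martingale at levels of its predictable size, as in the extrapolation arguments of Burkholder [3]. Fix $\gamma\in(0,1/2]$, and take $\kappa$ and $b$ from Lemma 1 with $\varepsilon=\gamma^2$. Define the nondecreasing predictable process

$$A_k=\max\{\sqrt{V_k},\ x_1/b,\ldots,x_k/b\},\qquad A=A_n.$$

Let $\beta_j=(1+\gamma^2)^j$ for $j\in\mathbb Z$, and choose an integer $J$ with $1/\gamma\le\beta_J\le2/\gamma$. Let $M^{(j)}$ and $V^{(j)}$ be the sums of $\xi_k$ and $x_k^2$ over those $k\le n$ for which $\beta_{j-J}<A_k\le\beta_j$.

The event that $k$ is the first index with $A_k>\beta_{j-J}$ belongs to $\mathcal F_{k-1}$. Conditionally on each such event, Lemma 1 applies to $M^{(j)}/\beta_j$. If there is no such index, then $M^{(j)}$ and $V^{(j)}$ vanish. Hence

$$|\psi(\pm M^{(j)})-\beta_j\sqrt d|\le\sqrt{d(\beta_j^2-V^{(j)})}+\beta_j\sqrt D\,\mathcal E_j,\qquad E\mathcal E_j^4\le\gamma^8P(A>\beta_{j-J}).\tag{3.6}$$

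If $A=0$, then $M_n=0$ and $V_n=0$. Otherwise, define $m$ by $\beta_{m-1}<A\le\beta_m$, so that $M_n=\sum_{i\ge0}M^{(m-iJ)}$. We have $V_n-\gamma^2\beta_m^2\le V^{(m)}\le V_n\le\beta_m^2$, and therefore

$$(\beta_m-\sqrt{V_n})^2\le\beta_m^2-V^{(m)}\le7\gamma^2A^2+(x^*/b)^2.$$

Apply (3.6) to the top piece $M^{(m)}$. For the other pieces, use its consequence $\psi(\pm M^{(j)})\le\beta_j\sqrt D(2+\mathcal E_j)$. Since $\beta_{m-iJ}\le\gamma^i\beta_m$, this gives

$$|\psi(M_n)-\sqrt{dV_n}|\le\sqrt D\Big[C\gamma A+2x^*/b+\sum_{i\ge0}\beta_{m-iJ}\mathcal E_{m-iJ}\Big].\tag{3.7}$$

Put $\Sigma=\sum_j\beta_j^2\mathcal E_j^4$. Since $\beta_j^{1/2}\mathcal E_j\le\Sigma^{1/4}$, the sum in (3.7) is at most $CA^{1/2}\Sigma^{1/4}$. By (3.6) and summation of a geometric series,

$$E\Sigma\le\gamma^8E\sum_j\beta_j^2\mathbf 1\{\beta_{j-J}<A\}\le C\gamma^4EA^2.$$

By the Cauchy–Schwarz inequality, the sum in (3.7) has $L^2$ norm at most $C\gamma\|A\|_2$. Finally, $\|A\|_2\le\sqrt{EV_n}+\|x^*\|_2/b$. Choosing $\gamma$ to be a small multiple of $\eta$ proves (3.2), with $\Gamma=3/\sqrt\kappa$. *Q.E.D.*

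### D. Application to the Feedback Recursion

Write

$$\Lambda_k=\overline H_k-H^*,\qquad\pi_k=\prod_{j=1}^k(1-w_j),\qquad\omega_k=\frac{w_k}{1-w_k}.$$

By (2.1b) and (2.2), $\Lambda_n/\pi_n=\Lambda_0+M_n$, where $M_n$ is given by (3.1) with

$$s_k=w_k/\pi_k,\qquad X_k=s_k(H^*-F_{k-1}).$$

Let $m_n=E\psi(\Lambda_0+M_n)^2$, which is finite by induction. From (2.3),

$$E\|F_n-H^*\|^2\le\chi\pi_n^2m_n,\qquad\|X_k\|^2\le\chi\omega_k^2\psi(\Lambda_0+M_{k-1})^2.\tag{3.8}$$

Both are equalities when $K-H^*$ is a convex cone.

Fix a small $\eta_0>0$, take $\Gamma$ from Theorem 1 for $\eta_0$, and suppose that

$$D\ge\max\{d,\Gamma^2q\},\qquad4\Gamma\sqrt{Dq}\,\ell^2\sup_k\omega_k\le\eta_0.\tag{3.9}$$

The process $\psi(\Lambda_0+M_k)$ is a nonnegative submartingale. Doob's inequality and (3.8) give

$$\|x^*\|_2\le4\sqrt{m_n}\,\sup_k\omega_k+\max_{k\le n}s_k\sigma_k.$$

Theorem 1 now yields the inequality used in the remaining theorems:

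$$\big|\sqrt{m_n}-\sqrt{d\,EV_n}\big|\le\eta_0\sqrt{D\,EV_n}+\eta_0\sqrt{m_n}+\|\Lambda_0\|+\Gamma\sqrt{Dq}\,\ell^2\max_{k\le n}s_k\sigma_k.\tag{3.10}$$

It also holds at $n=0$, with an empty maximum taken as zero.

## IV. Weighting With Noisy Measurements

The weights of [19, Sect. IV] make each input's contribution inversely proportional to its noise variance. The rule below also counts the variance left over by imperfect feedback.

*Theorem 2 (Both Settings):* For each $\eta\in(0,1)$ there is a $C_0$, depending only on $\eta$ and $\rho$, with the following property. Let $B\ge\max\{(1+\eta)\chi d,\ C_0q\ell^4\}$, and choose $P_0>0$ with $P_0\|\Lambda_0\|^2\le B/C_0$. Define

$$P_k=P_{k-1}+\frac1{B/P_{k-1}+\sigma_k^2},\qquad w_k=1-\frac{P_{k-1}}{P_k}.\tag{4.1}$$

Then $E\|F_n-H^*\|^2\le B/P_n$ for every $n\ge0$.

*Proof:* Choose $\eta_0$ so that $[(1+3\eta_0)/(1-\eta_0)]^2\le1+\eta$, and put $D=B/[(1+\eta)\chi]$. We have

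$$\pi_k=P_0/P_k,\qquad s_k=(P_k-P_{k-1})/P_0,\qquad\omega_k\le1/B.$$

Since $B/8\le D\le B$, condition (3.9) holds when $C_0$ is large.

Assume the conclusion for all indices below $n$. Then

$$EV_n\le\sum_{k\le n}s_k^2\left(\frac B{P_{k-1}}+\sigma_k^2\right)\le\frac{P_n}{P_0^2}.$$

The arithmetic–geometric mean inequality gives $s_k\sigma_k\le\sqrt{P_n}/(2P_0\sqrt B)$ for $k\le n$. For large $C_0$, each of the last two terms of (3.10) is therefore at most $\eta_0\sqrt{DP_n}/P_0$. It follows that

$$(1-\eta_0)\sqrt{m_n}\le(1+3\eta_0)\sqrt{DP_n}/P_0.$$

By (3.8), this gives the conclusion at $n$. The same argument covers $n=0$. *Q.E.D.*

Without noise, (4.1) is the constant weight $1/(B+1)$, and the bound decays as $(1+1/B)^{-n}$. If instead $\inf\sigma_k>0$ and $\sum\sigma_k^{-2}=\infty$, then $P_n\sim\sum_{k\le n}\sigma_k^{-2}$ and $w_n\sim\sigma_n^{-2}/P_n$. For measurement noise of constant variance, these are asymptotically the weights (4.2) and (4.3) of [19]. One formula thus covers the two regimes treated separately there.

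## V. Rate of Convergence in the Noise-Free Setting

We measure performance by the worst-case amplification of the initial error,

$$R_n=\sup_{\overline H_0\ne H^*}\frac{E\|F_n-H^*\|^2}{\|\overline H_0-H^*\|^2}.$$

In the 2SPSA setting, the supremum is over symmetric matrices.

*Theorem 3 (Both Settings):* Suppose that the measurements are noise-free. For each $\eta\in(0,1)$ there is a $C_\eta$, depending only on $\eta$, with the following property. If

$$D\ge\max\{d,C_\eta q\}\quad\text{and}\quad0\le w_k\le(C_\eta Dq\ell^4)^{-1/2}\ \text{ for all }k,\tag{5.1}$$

then, for every $n$,

$$R_n\le C_\eta\prod_{k=1}^n\left[(1-w_k)^2+(1+\eta)\chi Dw_k^2\right].\tag{5.2}$$

If $K$ is convex and (5.1) holds with $D=d$, then also

$$R_n\ge C_\eta^{-1}\prod_{k=1}^n\left[(1-w_k)^2+(1-\eta)d\,w_k^2\right].\tag{5.3}$$

*Proof:* Take $\eta_0$ sufficiently small in terms of $\eta$, and $C_\eta$ so large that (5.1) implies (3.9). The last term of (3.10) vanishes. The proof is in three parts.

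*Part (i): The upper bound.* Rearrange (3.10) and use $(a+b)^2\le(1+\eta_0)a^2+(1+1/\eta_0)b^2$. This gives

$$m_n\le Y_n:=(1+\eta)D\,EV_n+C'\|\Lambda_0\|^2,$$

where $C'$ depends only on $\eta$. By (3.8),

$$Y_n-Y_{n-1}\le(1+\eta)\chi D\omega_n^2m_{n-1}\le(1+\eta)\chi D\omega_n^2Y_{n-1}.$$

Iterating and multiplying by $\chi\pi_n^2$ proves (5.2).

*Part (ii): Reduction to the tangent cone.* Let $K$ be convex. Since $d>0$, there is a unit matrix $Y\in T$. Start the recursion at $H^*+\epsilon Y$, and let $\epsilon\downarrow0$. By A.5 and induction, $\Lambda_k/\epsilon$ and $(F_k-H^*)/\epsilon$ converge for every perturbation sequence. Their limits are the errors of the recursion with constraint set $H^*+T$ and initial error $Y$. By Fatou's lemma, $R_n\ge\pi_n^2m_n$, where $m_n$ now refers to this conic recursion.

*Part (iii): The lower bound for the cone.* Jensen's inequality gives $m_n\ge\psi(Y)^2=1$. By equality in (3.8),

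$$U_n:=d\,EV_n=\sum_{k\le n}d\omega_k^2m_{k-1}.$$

From (3.10), $(1+\eta_0)\sqrt{m_n}\ge(1-\eta_0)\sqrt{U_n}-1$. Hence there is an $L\ge1$, depending only on $\eta$, such that $m_n\ge(1-\eta)U_n$ whenever $U_n\ge L$.

Put $\Theta_n=\prod_{k\le n}[1+(1-\eta)d\omega_k^2]$. Since $m_k\ge1$, we have $\Theta_n\le e^{U_n}$. Thus $m_n\ge e^{-L}\Theta_n$ as long as $U_n<L$.

Suppose that $U_n$ first reaches $L$ at $n_0$. Condition (3.9) implies $d\omega_k^2\le1$, so $\Theta_{n_0}\le2e^L$. For $n>n_0$,

$$U_n\ge[1+(1-\eta)d\omega_n^2]\,U_{n-1},$$

so $U_n/\Theta_n$ is nondecreasing from $n_0$ on. In all cases, $m_n\ge(1-\eta)\Theta_n/(2e^L)$. Multiplying by $\pi_n^2$ proves (5.3). *Q.E.D.*

*Corollary 1:* Consider a sequence of noise-free problems with convex $K$ and $d/(q\log^4p)\to\infty$. Fix $\alpha>0$, and use $w_k=\alpha/d$. Along this sequence, both

$$\liminf_{n\to\infty}\frac dn\log R_n\quad\text{and}\quad\limsup_{n\to\infty}\frac dn\log R_n$$

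converge to $-(2\alpha-\alpha^2)$.

*Proof:* For each $\eta$, condition (5.1) eventually holds with $D=d$. Each factor in (5.2) and (5.3) has logarithm $[-2\alpha+(1\pm\eta)\alpha^2]/d+O(d^{-2})$. Let $\eta\downarrow0$. *Q.E.D.*

The best constant weight is therefore asymptotic to $1/d$. For $\alpha>2$, the amplification of small initial errors grows exponentially.

Varying the weights within the range (5.1) cannot improve the leading exponent. Indeed, $\min_w[(1-w)^2+Bw^2]=B/(B+1)$, so (5.3) gives

$$R_n\ge C_\eta^{-1}\left[1+\frac1{(1-\eta)d}\right]^{-n}$$

for every deterministic sequence in that range.

## VI. Relative Accuracy When the Average Is Overwritten

In (2.1b), the projection enters only through the feedback, and the average is free to leave $K$. A more usual way to impose a constraint is to replace $\overline H_k$ by $f(\overline H_k)$ after each step. For a noise-free row, this gives the projected Kaczmarz recursion

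$$F_k=f\big(F_{k-1}+w_k(H^*-F_{k-1})\Delta_k\Delta_k^T\big).\tag{6.1}$$

The next result shows that this change can bring back the dependence on the full dimension.

*Proposition 1:* There is an absolute constant $C$ with the following property. For all large $p$, there are a closed convex cone $K\subset\mathbb R^{1\times p}$, with $d\le C$ at $H^*=0$, and a unit vector $F_0\in K$, such that (6.1) satisfies

$$E\|F_n\|^2\ge(1-C/p)^{2n}$$

for every $n$ and every deterministic sequence of weights in $[0,1]$.

*Proof:* Let $K=\{(t,y)\in\mathbb R\times\mathbb R^{p-1}:\|y\|\le t\tan\vartheta\}$, where $\sin\vartheta=a/\sqrt p$ and the constant $a$ is chosen below. Since $\psi(t,y)\le|t|+\|y\|\sin\vartheta$, we have $d\le(1+a)^2$.

Define $\varphi(t,y)=t\cos\vartheta+\|y\|\sin\vartheta$. This is the largest inner product of $(t,y)$ with a unit vector on the boundary of $K$. The vector $Y-f(Y)$ has nonpositive inner product with every point of $K$, so $\varphi(f(Y))\ge\varphi(Y)$. Also, $0\le\varphi(F)\le\|F\|$ on $K$. Take $F_0$ on the boundary, so that $\varphi(F_0)=1$.

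Consider one step, with weight $w>0$, from a unit vector $F=(t,y)\in K$. Write $y=\|y\|e$ with $\|e\|=1$. Let $r=F\Delta$, and let $\Delta'$ consist of the last $p-1$ signs of $\Delta$. Before projection, the first coordinate has mean $(1-t_0)t$ with $t_0=w$. The remaining coordinates have a component $b_1$ along $e$ and an orthogonal component of length $b_2$, where

$$b_1=\|y\|-wr\langle e,\Delta'\rangle,\qquad b_2=w|r|\sqrt{p-1-\langle e,\Delta'\rangle^2}.$$

Note that $Eb_1=(1-w)\|y\|$.

We have $Er^2=1$ and $Er^4\le3$. By the Paley–Zygmund and Chebyshev inequalities, the event $\{1/2\le|r|\le5,\ |\langle e,\Delta'\rangle|\le5\}$ has probability at least $3/16-2/25>1/10$. On this event, $|b_1|\le\sin\vartheta+25w$, and $b_2\ge w\sqrt p/4$ if $p\ge35$. The difference $\sqrt{b_1^2+b_2^2}-b_1$ is always nonnegative, and on this event it is at least $b_2^2/(2|b_1|+b_2)$. The next iterate $F^+$ therefore satisfies

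$$E\varphi(F^+)\ge(1-w)\varphi(F)+c\min\{w^2p,\ wa\},$$

with an absolute constant $c>0$.

Take $a=1/c$. Since $\varphi(F)\le1$, the right side is at least $[1-1/(4cp)]\varphi(F)$. By homogeneity, this last bound holds for every $F\in K$, and it is trivial for $w=0$. Iterate and apply Jensen's inequality. *Q.E.D.*

For the same cone, Theorem 3 with $D$ of order $\ell^4$ shows that (2.1b) attains $R_n\le Ce^{-cn/\ell^4}$.

## VII. Convergence of the Parameter Estimate for Nonlinear Equations

We now couple the two recursions in (2.1). In this section, $H^*$, $\overline H_k$, and $F_k$ denote full $p\times p$ matrices. Measurements are noise-free, so $G_k=g$ and

$$\hat H_k=\frac{g(\hat\theta_k+c_k\Delta_k)-g(\hat\theta_k-c_k\Delta_k)}{2c_k}\,\Delta_k^T.$$

*Theorem 4 (Root-Finding Setting):* Suppose that $g(\theta^*)=0$, that $g$ has a Lipschitz Jacobian near $\theta^*$, and that its Jacobian $H^*$ at $\theta^*$ is invertible. Let $f$ project row $i$ onto a closed set containing row $i$ of $H^*$, and let $d_i,\chi_i$ be the associated quantities. Fix $\eta\in(0,1)$, and let

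$$B\ge\max\{(1+\eta)\max_i\chi_id_i,\ C_\eta\ell^4\},$$

where $C_\eta$ is sufficiently large in terms of $\eta$. Use $a_k=1$, $c_k=c2^{-k}$ with $c>0$, and $w_k=w=1/(B+1)$.

Then for each $\beta>0$ there is an $\epsilon>0$ with the following property. If $\|\hat\theta_1-\theta^*\|$, $\|\overline H_0-H^*\|$, and $c$ are at most $\epsilon$, then with probability at least $1-\beta$ all iterates are well defined and

$$\|\hat\theta_{n+1}-\theta^*\|\le\left(1-\frac1{B+1}\right)^{n(n+1)/4}\|\hat\theta_1-\theta^*\|\quad\text{for all }n.$$

*Proof:* Constants in this proof may depend on the problem and on $B$ and $\eta$, but not on $\epsilon$. By Taylor's theorem there are $C_1$ and $r>0$, with $C_1r\le1/4$, for which the following holds. If $\|F-H^*\|\le r$ and $\|\theta-\theta^*\|\le r$, then $F$ is invertible and

$$\|\theta-F^{-1}g(\theta)-\theta^*\|\le C_1\big(\|F-H^*\|+\|\theta-\theta^*\|\big)\|\theta-\theta^*\|.$$

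Let $\nu$ be the first $k\ge1$ with $\|F_k-H^*\|>r(1-w)^{k/2}$. We may assume that $w\le1/4$ and $\epsilon\le r/2$. Induction then gives

$$\|\hat\theta_{k+1}-\theta^*\|\le\tfrac12(1-w)^{k/2}\|\hat\theta_k-\theta^*\|,\qquad k<\nu.\tag{7.1}$$

It remains to bound $P(\nu<\infty)$. For small $\epsilon$ and $k\le\nu$, (7.1) and the Lipschitz condition give

$$\hat H_k=H^*\Delta_k\Delta_k^T+N_k,\qquad\|N_k\|\le C_2\epsilon2^{-k}.$$

After time $\nu$, continue the matrix recursion with $N_k=0$. This does not change $\nu$.

For each row, $\Lambda_n/\pi_n$ now differs from the martingale $M_n$ of Section III-D by a row of $\Lambda_0+\sum_{k\le n}wN_k/\pi_k$. Since $\pi_k\ge(3/4)^k$, this difference has norm at most $z=C_3\epsilon$. Thus (3.8), (3.10), and Part (i) of the proof of Theorem 3 remain valid with the submartingale $z+\psi(M_n)$ in place of $\psi(\Lambda_0+M_n)$, and with $z$ in place of $\|\Lambda_0\|$.

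Apply that argument to row $i$, with $\eta/2$ in place of $\eta$ and $D=B/[(1+\eta)\chi_i]$. Summing over rows gives $E\|F_k-H^*\|^2\le C_4\epsilon^2\varrho^k$, where

$$\varrho=(1-w)^2+\frac{1+\eta/2}{1+\eta}Bw^2<(1-w)^2+Bw^2=1-w.$$

By Markov's inequality,

$$P(\nu<\infty)\le\frac{C_4\epsilon^2}{r^2}\sum_{k\ge1}\left(\frac\varrho{1-w}\right)^k,$$

which is at most $\beta$ for small $\epsilon$. On $\{\nu=\infty\}$, multiply the inequalities (7.1). *Q.E.D.*

The random Broyden method of [21, Theorem 4.5] uses one Jacobian–vector product per iteration, and its bound has leading factor $(1-1/(p+1))^{n(n-1)/4}$. Theorem 4 uses one central difference per iteration and replaces $p$ by $B$. The structure is required only at the root. The size of the neighborhood may still depend on $p$.

## VIII. Examples

*An inactive constraint.* In the 2SPSA setting, let $K=\{Y:Y\succeq\lambda I\}$ and suppose that $H^*\succ\lambda I$. Then $T$ is the space of symmetric matrices, and $d=p(p+1)/2$. By Corollary 1, a safeguard that is inactive at $H^*$ leaves the leading exponent unchanged.

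*A low-rank Hessian with known trace.* Suppose that $H^*-\lambda I$ is positive semidefinite of rank $r$, where $1\le r<p$ and $\lambda>0$ is known. Take

$$K=\{Y:Y\succeq\lambda I,\ {\rm tr}\,Y\le{\rm tr}\,H^*\}.$$

For a quadratic loss, the trace can be found from $2p+1$ noise-free measurements. The mapping $f$ thresholds eigenvalues, and its output is always invertible. A calculation of the kind in [4] gives

$$r(p-r)\le d\le3rp.\tag{8.1}$$

To verify this, partition matrices according to the range and null space of $H^*-\lambda I$. Rotations of $H^*$ stay in $K$, so $T$ contains every symmetric matrix with zero diagonal blocks. This gives the lower bound.

For the upper bound, note that every $Y\in T$ has $Y_{22}\succeq0$ and ${\rm tr}\,Y\le0$. Put $S={\rm sym}\,Z$ and $\tau=\lambda_{\max}(S_{22})_+$. Then $\langle S_{22},Y_{22}\rangle\le-\tau\,{\rm tr}\,Y_{11}$, so

$$\psi(Z)^2\le\|S_{11}-\tau I_r\|^2+2\|S_{12}\|^2.$$

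Taking expectations and using $E\tau^2\le2(p-r)+1$ from A.4 proves (8.1).

When $r\gg\log^4p$, the best constant weight therefore gains a factor $e$ in mean-squared error every $(1+o(1))d\le(3+o(1))rp$ iterations. The bound (5.2) holds from every initial estimate and does not involve the condition number of $H^*$.

*Nonconvex sets.* If the trace is unknown, take $K=\{\lambda I+Y:Y\succeq0,\ {\rm rank}\,Y\le r\}$. Elements of $T$ have rank at most $2r$, so $d\le2rE\|Z\|_{\rm op}^2=O(rp)$. Theorem 2 then applies with $B=O(rp+p\log^4p)$.

Similarly, suppose that each row of a Jacobian has at most $s$ nonzero entries, in unknown positions. Let $f$ keep the $s$ entries of largest magnitude in each row. Then $d_i\le2sE\max_jZ_j^2=O(s\log p)$, and Theorem 4 applies with $B=O(s\log p+\log^4p)$.

## IX. Conclusions

The mapping in the feedback term of adaptive SPSA can determine how quickly the Jacobian is learned. For a projection onto a convex set, in the noise-free quadratic and row-wise affine settings with $d\gg q\log^4p$, we have identified the leading constant in the worst-case mean-square exponent, the best constant weight, and the stability threshold. All three depend on the set only through $d$. In general, the gain requires keeping the unprojected average.

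The results have limits. The constants in the hypotheses were not optimized, so the exact rate is a high-dimensional statement, and no numerical study is reported. For small $d$, for nonconvex sets, and with noise, only upper bounds have been proved. The lower bound covers deterministic weights in the range (5.1), and we do not know whether the logarithmic factor there is necessary.

## Appendix

The following published results are used above. In A.1 and A.2, $(Y_k)$ is a finite martingale difference sequence, $E_{k-1}$ is conditional expectation given the past, and $t\ge2$.

**A.1** (Pinelis [15]): If the $Y_k$ take values in a Euclidean space, then, with $C_t$ depending only on $t$,

$$\Big\|\sum Y_k\Big\|_t\le C_t\left[\Big\|\Big(\sum E_{k-1}\|Y_k\|^2\Big)^{1/2}\Big\|_t+\Big(\sum E\|Y_k\|^t\Big)^{1/t}\right].$$

**A.2** (Junge and Xu [10], with the order of the constant from Randrianantoanina [16]): If the $Y_k$ are symmetric matrices, then, with an absolute constant $C$,

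$$\Big(E\,{\rm tr}\Big|\sum Y_k\Big|^t\Big)^{1/t}\le Ct\left[\Big(E\,{\rm tr}\Big(\sum E_{k-1}Y_k^2\Big)^{t/2}\Big)^{1/t}+\Big(\sum E\,{\rm tr}|Y_k|^t\Big)^{1/t}\right].$$

**A.3** (Skorokhod embedding; see [8]): A mean-zero law on $[-3,3]$ is the law of Brownian motion at a randomized stopping time whose mean equals the variance of the law. This time is at most the exit time from $[-3,3]$, whose $L^t$ norm is at most $Ct$.

**A.4** (Standard moment bounds; see [2]): For a polynomial of degree at most two in independent signs, the $L^t$ norm is at most $t-1$ times the $L^2$ norm when $t\ge2$. A 1-Lipschitz function of a standard Gaussian vector has variance at most one, and its fourth central moment is bounded by an absolute constant. For an $m\times m$ standard Gaussian matrix $Z$, Gaussian comparison gives $0\le E\lambda_{\max}({\rm sym}\,Z)\le\sqrt{2m}$ and $E\|Z\|_{\rm op}\le2\sqrt m$.

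**A.5** (Zarantonello [22]): The projection $f$ onto a closed convex set $K$ is nonexpansive. For $H^*\in K$, the quotient $[f(H^*+\epsilon Y)-H^*]/\epsilon$ converges, as $\epsilon\downarrow0$, to the projection of $Y$ onto the tangent cone at $H^*$.

## References

[1] D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp, "Living on the edge: Phase transitions in convex programs with random data," *Inform. Inference*, vol. 3, pp. 224–294, 2014.

[2] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford: Oxford Univ. Press, 2013.

[3] D. L. Burkholder, "Distribution function inequalities for martingales," *Ann. Probab.*, vol. 1, pp. 19–42, 1973.

[4] V. Chandrasekaran, B. Recht, P. A. Parrilo, and A. S. Willsky, "The convex geometry of linear inverse problems," *Found. Comput. Math.*, vol. 12, pp. 805–849, 2012.

[5] D. L. Donoho, A. Maleki, and A. Montanari, "Message-passing algorithms for compressed sensing," *Proc. Nat. Acad. Sci.*, vol. 106, pp. 18914–18919, 2009.

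[6] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," in *Proc. Theory of Cryptography Conf.*, 2006, pp. 265–284.

[7] R. Eldan, D. Mikulincer, and A. Zhai, "The CLT in high dimensions: Quantitative bounds via martingale embedding," *Ann. Probab.*, vol. 48, pp. 2494–2524, 2020.

[8] P. Hall and C. C. Heyde, *Martingale Limit Theory and Its Application*. New York: Academic Press, 1980.

[9] A. Juditsky, A. Kulunchakov, and H. Tsyntseus, "Sparse recovery by reduced variance stochastic approximation," arXiv:2006.06365.

[10] M. Junge and Q. Xu, "Noncommutative Burkholder/Rosenthal inequalities," *Ann. Probab.*, vol. 31, pp. 948–995, 2003.

[11] D. Leventhal and A. S. Lewis, "Randomized Hessian estimation and directional search," *Optimization*, vol. 60, pp. 329–345, 2011.

[12] A. Milzarek and J. Qiu, "Convergence of a normal map-based Prox-SGD method under the KL inequality," arXiv preprint, 2023.

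[13] S. Oymak and B. Hassibi, "Sharp MSE bounds for proximal denoising," *Found. Comput. Math.*, vol. 16, pp. 965–1029, 2016.

[14] S. Oymak, B. Recht, and M. Soltanolkotabi, "Sharp time–data tradeoffs for linear inverse problems," arXiv:1507.04793.

[15] I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," *Ann. Probab.*, vol. 22, pp. 1679–1706, 1994.

[16] N. Randrianantoanina, "Conditioned square functions for noncommutative martingales," *Ann. Probab.*, vol. 35, pp. 1039–1070, 2007.

[17] P. V. Rossi, Y. Kabashima, and J. Inoue, "Online compressed sensing," arXiv:1509.05108.

[18] J. C. Spall, "Adaptive stochastic approximation by the simultaneous perturbation method," *IEEE Trans. Automat. Control*, vol. 45, pp. 1839–1853, 2000.

[19] J. C. Spall, "Feedback and weighting mechanisms for improving Jacobian estimates in the adaptive simultaneous perturbation algorithm," *IEEE Trans. Automat. Control*, vol. 54, pp. 1216–1229, 2009.

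[20] T. Strohmer and R. Vershynin, "A randomized Kaczmarz algorithm with exponential convergence," *J. Fourier Anal. Appl.*, vol. 15, pp. 262–278, 2009.

[21] H. Ye, D. Lin, and Z. Zhang, "Greedy and random Broyden's methods with explicit superlinear convergence rates in nonlinear equations," arXiv:2110.08572.

[22] E. H. Zarantonello, "Projections on convex sets in Hilbert space and spectral theory," in *Contributions to Nonlinear Functional Analysis*. New York: Academic Press, 1971, pp. 237–424.
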